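# Recovering geodesics on embedded manifolds from unknown isotropic noise

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

In [1] Bernstein, de Silva, Langford and Tenenbaum prove that the graph distances used by Isomap converge to geodesic distances when the data lie exactly on a submanifold $M\subset\mathbb R^n$. They end by asking what survives when the data are perturbed by isotropic noise. For noise of low amplitude they expect approximate recovery, with a residual error controlled by the amplitude.

Graph distances cannot remove this error, because shortest paths through a noisy cloud cut corners. We show that a different estimator removes it completely, and that it needs to know nothing about the noise except isotropy. The noise may be much larger than $M$, it need not have a density or any moments, and its characteristic function may vanish.

**Blind Recovery Theorem.** *Let $M\subset\mathbb R^n$, $n\ge3$, be a compact connected $C^2$ submanifold of dimension $d<n$. Suppose that $M$ is isometric to a convex body, or is closed and of codimension at least two. Sample $N$ points from a density bounded above and below, and add independent noise drawn from any rotation-invariant law. Then all geodesic distances on $M$ can be estimated with error*
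$$O\Big(\big(\tfrac{\log\log N}{\log N}\big)^2\Big)$$
*with probability tending to one. In the convex case the same holds for the Euclidean coordinates, up to a rigid motion. The estimator uses $d$, the type of $M$, and bounds on its geometry and density. It does not use the noise law.*

The precise statement is Main Theorem B. It rests on Main Theorem A, which says that the noisy distribution determines both the clean distribution and the noise. Main Theorem C shows that for $d\ge2$ the rate is optimal up to a constant, *even if the noise is Gaussian with known variance*. When $n\ge 2d+2$ and the noise is not too smooth (uniform on a ball, for example), the same estimator converges at a polynomial rate. These results concern sample size. We make no claim about running time.

Optimal rates for geodesic distances without noise are studied in [2, 3]. At a fixed noise level, manifolds are estimated under known Gaussian noise in [4, 5]. The rate in [4] is close to $(\log N)^{-1/2}$. (The lower bound $1/\log N$ given there uses unbounded manifolds.)

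The closest work is that of Gassiat, Le Corff and Lehéricy [6] and of Capitao-Miniconi, Gassiat and Lehéricy [7]. They allow unknown noise provided it splits into two independent blocks of coordinates, and [7] estimates suitable compact supports, not necessarily smooth, at a rate close to $1/\log N$. Among isotropic laws, only Gaussians split in this way. In one dimension, Delaigle and Hall [8] treat unknown symmetric noise under an indecomposability assumption on the signal. Here the corresponding property follows from the geometry.

We borrow several ideas. The use of a contrast between characteristic functions, followed by analytic continuation, comes from [6]. Zero sets of Fourier transforms are used in blind deconvolution [9] and in the Pompeiu problem [10]. Moments unaffected by a circular blur are known in image analysis [11]. Propagation of smallness is a standard tool for inverse problems [12], as is moment matching for lower bounds [13].

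Section 1 gives the set-up, and Section 2 proves Main Theorem A. In Sections 3 and 4 we make it quantitative, by showing that the data determine the Newtonian potential of the clean distribution and that this potential locates $M$. Section 5 defines the estimator and proves Main Theorem B. Section 6 gives the polynomial rates and Section 7 the lower bound. One geometric lemma is proved in an Appendix.

## 1 Noisy samples on submanifolds

The *reach* of $M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. We write $\pi$ for the nearest-point map. For the manifolds considered here the reach is at least $\min(r_0,s_0/2)$, where $r_0$ and $s_0$ are the minimum radius of curvature and minimum branch separation of [1]. This follows from [1, Lemma 3] and [14, Theorem 1].

Fix $n\ge3$, $1\le d<n$, $0<\tau\le1$ and $A\ge1$. A *model* is a probability measure $P$ with a density $\alpha\in[1/A,A]$ on a compact connected $C^2$ submanifold $M^d$ of reach at least $\tau$, contained in the unit ball. We consider two types.

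1. *Flat:* $M=\varphi(V)$, where $\varphi$ is a $C^2$ isometric embedding of a convex body $V\subset\mathbb R^d$ containing a ball of radius $\tau$. Corners are allowed.
2. *Closed:* $M$ has no boundary and $n\ge d+2$.

Let $\mathcal C$ be the class of all models of one chosen type. Constants $c,C>0$ depend only on $\mathcal C$ unless we say otherwise. Objects belonging to a second model carry a prime, and $d_H$ denotes Hausdorff distance.

**Convention.** The data are $y_i=x_i+\xi_i$ for $i=1,\dots,N$, where $x_i\sim P$ and $\xi_i\sim\nu$ are all independent. The law $\nu$ is *isotropic*, meaning invariant under $O(n)$.

**Proposition 1.** *Every model has the following properties, for $p,q\in M$.*

1. $\operatorname{dist}(q,p+T_pM)\le|q-p|^2/2\tau$.
2. *For $t<\tau$, the map $\pi$ is $(1-t/\tau)^{-1}$-Lipschitz within distance $t$ of $M$. If $0<\operatorname{dist}(z,M)<\tau$, the point at distance $t$ along the ray from $\pi z$ through $z$ is at distance $t$ from $M$.*
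3. $d_M(p,q)\le C|p-q|$.
4. *Projection onto any $d$-plane making an angle at most $30^\circ$ with $T_pM$ is $C$-bi-Lipschitz on $M\cap B(p,c)$. Also $cr^d\le P(B(p,r))\le Cr^d$ for $r\le1$.*
5. *The sets $\mathbb R^n\setminus M$ and $\Omega_R=\{|z|\le R:\operatorname{dist}(z,M)\ge\tau/4\}$, for $R\ge2$, are connected.*

**Proof.** Parts 1 and 2 are in [15, Theorems 4.18 and 4.8]. By [14], $d_M(p,q)\le 2|p-q|$ when $|p-q|<2\tau$. Chaining along a net gives part 3.

Part 1 bounds the second fundamental form by $1/\tau$. Hence the chords of $M\cap B(p,c)$ make small angles with $T_pM$, which gives the bi-Lipschitz property and the upper bound in part 4. For the lower bound, the projection of $M\cap B(p,r)$ covers a disc of radius $cr$ in the closed case. In the flat case $V$ contains the convex hull of $\varphi^{-1}(p)$ and a ball of radius $\tau$.

Finally $H^{n-1}(M)=0$, so the complement is connected by Alexander duality. It retracts onto $\Omega_R$, first along the rays of part 2 and then radially. $\square$

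**Lemma 2.** (a) *Let $T$ be a plane as in part 4, let $x(q)$ be the projection of $q-p$ onto $T$, and let $\ell$ be an affine function on $T$. For $r\le c$,*
$$\int_{B(p,r)}\ell(x(q))^2\,dP(q)\ge c\,r^d\big(|\ell(0)|+r|\nabla\ell|\big)^2 .$$
(b) *If $d_H(M,M')\le h\le c$, and $p\in M$, $p'\in M'$ satisfy $|p-p'|\le h$, then the angle between $T_pM$ and $T_{p'}M'$ is at most $C\sqrt h$.*

**Proof.** (a) The projected measure has mass at least $cr^d$ and density at most $C$. The part of the $r$-disc where $|\ell|\le\eta(|\ell(0)|+r|\nabla\ell|)$ has volume at most $C\eta r^d$. For a small constant $\eta$ it therefore carries at most half the mass.

(b) Let $e\perp T_pM$ be a unit vector. For $q\in M'\cap B(p',\sqrt h)$, part 1 gives $|e\cdot(q-p')|\le Ch$, and shows that $q-p'$ is within $Ch$ of $T_{p'}M'$. Apply (a) to $P'$ and the linear function $x\mapsto e\cdot x$ on $T_{p'}M'$, with $r=\sqrt h$. $\square$

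Each model assigns distances to points within distance $\tau$ of its manifold. In the closed case put $d_P(x,y)=d_M(\pi x,\pi y)$. In the flat case define the coordinate map
$$\Psi_P(x)=v+d\varphi(v)^{\mathsf T}(x-\varphi(v)),\qquad v=\varphi^{-1}(\pi x),$$
and put $d_P(x,y)=|\Psi_P(x)-\Psi_P(y)|$. In both cases $d_P=d_M$ on $M$.

**Definition.** $M$ and $M'$ are *$\delta$-tangent* if $d_H(M,M')\le\delta$, and each point of either manifold is within $\delta^2$ of the affine tangent plane at its nearest point on the other.

**Comparison Lemma.** *Suppose $P,P'\in\mathcal C$ have $\delta$-tangent manifolds, with $\delta\le c$. Then $|d_{P'}(x,y)-d_M(x,y)|\le C\delta^2$ for all $x,y\in M$. In the closed case $d_H(M,M')\le\delta^2$. In the flat case, after a rigid motion of $V'$,*
$$\big|\Psi_{P'}(\varphi(v)+\xi)-v-d\varphi(v)^{\mathsf T}\xi\big|\le C(\delta^2+|\xi|^2)\qquad(v\in V,\ |\xi|\le\tau/2).\tag{1}$$

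The proof is in the Appendix. Our task is thus to find a model which is $\delta$-tangent to the truth, for $\delta$ as small as possible.

## 2 The exchange identity

Write $\hat P(\omega)=\int e^{i\omega\cdot x}dP(x)$. The noisy law has characteristic function $\hat P\hat\nu$, and $\hat\nu$ is constant on spheres about the origin. So on each small sphere the data determine $\hat P$ up to a constant factor. This suggests the *exchange defect*
$$D(\omega,Q)=\hat P(\omega)\hat P'(Q\omega)-\hat P(Q\omega)\hat P'(\omega),\qquad Q\in O(n).$$
If $X\sim P$ and $X'\sim P'$ are independent, then $D(\cdot,Q)$ is the difference between the characteristic functions of $X+Q^{\mathsf T}X'$ and $Q^{\mathsf T}X+X'$.

Call a probability measure *thin* if its support is compact, has Lebesgue measure zero, and has connected complement. Every model is thin.

**Exchange Lemma.** *If $P,P'$ are thin and $D(\omega,Q)=0$ for all $Q$ and all small $\omega$, then $P=P'$.*

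**Proof.** The functions $\hat P,\hat P'$ are entire of exponential type on $\mathbb C^n$. Their averages over $O(n)$ have the form $f(\zeta\cdot\zeta)$ and $g(\zeta\cdot\zeta)$, where $f,g$ are entire of order at most $1/2$ and $f(0)=g(0)=1$. Averaging over $Q$ and continuing analytically gives
$$\hat P(\zeta)\,g(\zeta\cdot\zeta)=\hat P'(\zeta)\,f(\zeta\cdot\zeta).\tag{2}$$

Suppose $f$ vanishes at some $\lambda\in\mathbb C$ to higher order than $g$. Then (2) shows that $\hat P(\zeta)/(\zeta\cdot\zeta-\lambda)$ is entire. By the division theorem [16, Theorem 7.3.2], an entire quotient of this kind is the Fourier transform of a compactly supported distribution $w$. Thus
$$(-\Delta-\lambda)w=P .$$
Off the support of $P$, ellipticity makes $w$ real analytic. That region is connected and $w$ vanishes near infinity, so $w$ is supported on a null set. But $w$ is the convolution of $P$ with a locally integrable fundamental solution, so $w$ is locally integrable. Hence $w=0$ and $P=0$, which is absurd.

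By symmetry, $f$ and $g$ have the same zeros with the same multiplicities. Hadamard's factorisation theorem gives $f=g$, and (2) gives $P=P'$. $\square$

**Corollary 3.** *For any $r,h_0>0$ there is $\epsilon_0>0$ with the following property. If $P,P'\in\mathcal C$ and $|D(\omega,Q)|\le\epsilon_0$ for all $Q$ and all $|\omega|\le r$, then $d_H(M,M')\le h_0$.*

**Proof.** Otherwise take a sequence of counterexamples with $\epsilon_0\to0$. Pass to a subsequence along which the measures converge weakly, and the manifolds and their sets $\Omega_2$ converge in Hausdorff distance.

The lower bound in Proposition 1(4) passes to the limit. So each limiting set $M_\infty$ is the support of the limiting measure, and is a null set. It has reach at least $\tau$ [15, Theorem 4.13]. The limit of the sets $\Omega_2$ is connected, avoids $M_\infty$, and contains every point of the closed ball $B(0,2)$ further than $\tau/4$ from $M_\infty$. Any point outside $M_\infty$ can be joined to it along a normal or radial segment avoiding $M_\infty$.

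Both limiting measures are therefore thin, and the Exchange Lemma makes them equal. Yet their supports are at Hausdorff distance at least $h_0$. $\square$

**Main Theorem A.** *Let $P,P'$ be thin probability measures and let $\nu,\nu'$ be isotropic probability measures on $\mathbb R^n$. If $P*\nu=P'*\nu'$, then $P=P'$ and $\nu=\nu'$.*

**Proof.** From $\hat P\hat\nu=\hat P'\hat\nu'$ we obtain $\hat\nu(\omega)D(\omega,Q)=0$. Since $\hat\nu\neq0$ near the origin, $P=P'$. The analytic function $\hat P$ is nonzero on a dense set, so $\hat\nu=\hat\nu'$. $\square$

**Examples.** The identity $P*P'=P'*P$ shows why such hypotheses are needed. Take $P,P'$ uniform on concentric hyperspheres, or on concentric balls. Each can then serve as isotropic noise for the other. So we can drop neither the connected complement nor the null support. Taking $P,P'$ uniform on two centred segments shows that central symmetry of the noise cannot replace isotropy.

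## 3 The Newtonian potential

Isotropic noise of bounded support does not change the mean of a harmonic function. We exploit this through the potential
$$u(z)=\int|z-x|^{2-n}\,d(P-P')(x),\qquad P,P'\in\mathcal C.$$
The exchange defect lets us do so with no assumption on the tails of the actual noise.

**Moment Lemma.** *There is $R=R(n)>2$ with the following property. Let $0<r\le1$, and let $m\ge m_0(r)$ be an integer. If $|D(\omega,Q)|\le m^{-2m}$ for all $Q$ and all $|\omega|\le r$, then*
$$|u(z)|\le e^{-m}\qquad\text{for }|z|\ge R.\tag{3}$$

**Proof.** Let $\bar P,\bar P'$ be the averages of $P,P'$ over $O(n)$, and put $S=P*\bar P'-P'*\bar P$. This signed measure is supported in $B(0,2)$ and has total variation at most 2. Its Fourier transform is the average of $D$ over $Q$. By the mean value property, its potential equals $u$ for $|z|>2$.

For a unit vector $\theta$, the Taylor polynomial of degree $2m$ of $t\mapsto\hat S(t\theta)$ is bounded on $[-r,r]$ by $m^{-2m}+2(2r)^{2m+1}/(2m+1)!$. By Bernstein's growth inequality, a polynomial of degree $2m$ bounded by 1 on $[-1,1]$ is bounded by $9^m$ on the unit disc, and so are its coefficients. Hence for $j\le m$ and $m$ large,
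$$\Big|\int(\theta\cdot x)^j\,dS\Big|\le 9^m\,m!\Big(r^{-m}m^{-2m}+\frac{4^{m+1}}{(2m+1)!}\Big)\le e^{-2m}.$$
By polarisation, each monomial of degree $j\le m$ has integral at most $e^{j-2m}$ in absolute value.

Choose $R$ so that, for $|z|\ge R$, the kernel $x\mapsto|z-x|^{2-n}$ extends holomorphically to the polydisc of radius $8n$, with modulus at most 1. In degree $j$ its Taylor series has at most $n^j$ terms, with coefficients at most $(8n)^{-j}$. Therefore
$$|u(z)|\le\sum_{j\le m}8^{-j}e^{j-2m}+\sum_{j>m}2\cdot4^{-j}\le e^{-m}.\qquad\square$$

Next we carry (3) inwards. What matters is that the exponent decreases only linearly as we approach $M$.

**Propagation Lemma.** *Suppose (3) holds and $h=d_H(M,M')\le\tau/16$. If $t=\operatorname{dist}(z,M)>0$ satisfies $4h\le t\le1$, then*
$$|u(z)|\le Ct^{-2n}e^{-cmt}.$$

**Proof.** The mean square of a harmonic function on concentric spheres of radius $\rho$ has the form $\sum a_j\rho^{2j}$ with $a_j\ge0$. Its logarithm is therefore convex in $\log\rho$. With the Poisson formula this gives the three-balls inequality
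$$\sup_{B(a,\tau/16)}|u|\le C\Big(\sup_{B(a,\tau/32)}|u|\Big)^{c}\Big(\sup_{B(a,\tau/8)}|u|\Big)^{1-c}.$$
Within distance $\tau/8$ of $\Omega_{R+1}$, the function $u$ is harmonic and bounded by $C$. Since $\Omega_{R+1}$ is connected, a net argument joins each of its points to the sphere $|z|=R+1$ by at most $C$ steps of length at most $\tau/32$, with vertices in $\Omega_{R+1}$. Iterating the inequality gives $|u|\le Ce^{-cm}$ on $\Omega_{R+1}$. This settles the case $t\ge\tau/4$.

For $t<\tau/4$, let $a$ be the point at distance $\tau/2$ along the ray from $\pi z$ through $z$. Consider the spheres about $a$ of radii
$$\rho_1=\tau/4,\qquad\rho_2=\tau/2-3t/4,\qquad\rho_3=\tau/2-t/2 .$$
On the first, $|u|\le Ce^{-cm}$. The ball bounded by the third is at distance at least $t/4$ from $M\cup M'$, so there $u$ is harmonic and $|u|\le Ct^{2-n}$. Since $\log(\rho_3/\rho_2)\ge ct\log(\rho_3/\rho_1)$, convexity bounds the root mean square on the second sphere by $Ct^{2-n}e^{-cmt}$. The point $z$ lies at depth $t/4$ inside that sphere, so the Poisson formula costs a further factor $Ct^{1-n}$. $\square$

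## 4 Locating the manifold

We now know that $u$ is small at distances somewhat larger than $1/m$ from $M$. From this we must locate $M$ to within $1/m^2$ in the normal directions. We test $P-P'$ against harmonic functions which are band-limited along a tangent plane. Moving away from the plane, they grow more slowly than $u$ decays.

Fix a Schwartz function $a\ge0$ on $\mathbb R^d$, with spectrum in the unit ball and $a\ge1$ on $B(0,2)$. (Take the square of the Fourier transform of a suitable even nonnegative bump supported in $B(0,1/2)$.) A *profile* is a product $b=a\ell_0$, where $\ell_0$ is affine and $|\ell_0(0)|+|\nabla\ell_0|\le1$. Write $b(x)=\int\beta(k)e^{ik\cdot x}dk$. The functions $\beta$ are supported in the unit ball, and their derivatives of each order are uniformly bounded.

Take a point $p\in M$ as origin and write $z=(x,y)\in T_pM\times T_pM^\perp$. Choose a unit normal $e$ and put $s=e\cdot y$. For $\delta>0$ define the harmonic functions
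$$\Phi_0(z)=\int\beta(k)e^{ik\cdot x/\delta}\cosh(|k|s/\delta)\,dk,\qquad
\Phi_1(z)=\int\beta(k)e^{ik\cdot x/\delta}\,\frac{\sinh(|k|s/\delta)}{|k|}\,dk .$$
Let $W_j=(1+|x|/\delta)^{-j}$. Both integrands are smooth in $k$, so integration by parts gives, for every $j$,
$$|\Phi_i|+\delta|\nabla\Phi_i|\le C_jW_j\,e^{2|s|/\delta}.\tag{4}$$
Applied to the Taylor remainders in $s$, the same argument gives, for $|s|\le\delta$,
$$\Phi_0=b(x/\delta)+O\big(|s/\delta|^2W_j\big),\qquad\Phi_1=(s/\delta)\,b(x/\delta)+O\big(|s/\delta|^3W_j\big).\tag{5}$$

We cut these functions off by
$$\chi(z)=\chi_0(|x|/\delta^{3/4})\,\chi_0(|y|/t),\qquad t=\delta\log(1/\delta),$$
where $\chi_0$ is smooth, takes values in $[0,1]$, equals 1 on $[0,1]$ and vanishes beyond 2. Throughout this section $h=d_H(M,M')$. If $\delta$ is small and $h\le t$, Proposition 1(1) shows that on the support of $\chi$,
$$|y|\le C\delta^{3/2}\ \text{ on }M,\qquad|y|\le h+C\delta^{3/2}\ \text{ on }M'.\tag{6}$$
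By Proposition 1(4), the integral of $W_{d+1}$ over $\{|y|\le\delta\}$ is at most $C\delta^d$, under either $P$ or $P'$.

**Probe Lemma.** *There is a constant $K_0$ such that, if (3) holds, $K_0/m\le\delta\le c$ and $h\le t/8$, then*
$$\Big|\int\chi\Phi_i\,d(P-P')\Big|\le\delta^{d+2}\qquad(i=0,1).$$

**Proof.** The integral is a constant multiple of $\int u\,\Delta(\chi\Phi_i)\,dz$. Since $\Phi_i$ is harmonic, the integrand vanishes unless $|x|\ge\delta^{3/4}$ or $|y|\ge t$. Also $e^{2|s|/\delta}\le\delta^{-4}$ on the support of $\chi$, so (4) gives $|\Delta(\chi\Phi_i)|\le C_j\delta^{-6}W_j$.

Where $|x|\ge\delta^{3/4}$ we have $W_j\le\delta^{j/4}$, and $|u|$ has integral at most $C$ over any unit ball. For $j$ large this region contributes $O(\delta^{d+3})$.

Where $|y|\ge t$, the distance to $M$ is at least $t/2\ge4h$, by Proposition 1(1). The Propagation Lemma gives
$$|u|\le C\delta^{-2n}e^{-cmt/2}=C\delta^{\,cm\delta/2-2n}.$$
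For $K_0$ large this region also contributes $O(\delta^{d+3})$. $\square$

The odd probe $\Phi_1$ measures normal displacement. It needs no smoothness of the densities.

**Lemma 4.** *There is a constant $K$ such that, if (3) holds and $K\max(h,1/m)\le\delta\le c$, then*
$$\operatorname{dist}(q,p+T_pM)\le C\big(\delta^2+|q-p|^2\big)\qquad\text{for all }p\in M,\ q\in M'.$$

**Proof.** Let $p'=\pi'p$. By Lemma 2(b), the plane $p'+T_{p'}M'$ is the graph over $T_pM$ of an affine map of small slope. Let $\ell$ be the component of this map along $e$. By Proposition 1(1),
$$s=\ell(x)+O(|z-p'|^2)\qquad\text{for }z\in M'.\tag{7}$$
Put $\lambda=|\ell(0)|+\delta|\nabla\ell|$. We claim that $\lambda\le C\delta^2$. We may assume $\lambda>0$, and we use the profile with $b(x/\delta)=a(x/\delta)\ell(x)/\lambda$.

On $M\cap\operatorname{supp}\chi$ we have $|s|\le C(\delta^2+|x|^2)$, so (5) gives
$$\Big|\delta\int\chi\Phi_1\,dP\Big|\le C\delta^{d+2}.$$
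On $M'\cap\operatorname{supp}\chi$, (6) gives $|y|\le2\delta/K$ once $\delta$ is small in terms of $K$. Then (5) and (7) give
$$\delta\Phi_1=a(x/\delta)\,\ell(x)^2/\lambda+O\big((\delta^2+K^{-2}\lambda)W_{d+1}\big).$$
The first term is nonnegative, and on $B(p',\delta)$ we have $\chi=1$ and $a(x/\delta)\ge1$. By Lemma 2(a),
$$\delta\int\chi\Phi_1\,dP'\ge c\lambda\delta^d-C(\delta^2+K^{-2}\lambda)\delta^d,$$
with constants independent of $K$. For $K\ge K_0$ large, comparing the two integrals by the Probe Lemma proves the claim. The lemma follows from (7), since $e$ was arbitrary. $\square$

The even probe $\Phi_0$ measures mass. It prevents one manifold from extending far beyond the boundary of the other.

**Stability Theorem.** *There is a constant $h_0>0$ such that, if $h\le h_0$ and (3) holds with $m\ge C$, then $M$ and $M'$ are $(C/m)$-tangent.*

**Proof.** We choose a small constant $\kappa$, then $L=\max(1,K_0/\kappa)$, and finally $h_0$. Suppose that $h>L/m$. By symmetry we may assume that some $p\in M$ is at distance $h$ from $M'$. Lemma 4, at the scale $Kh$, shows that $|y|\le C(h^2+|z|^2)$ on $M'$.

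Now use the finer scale $\delta=\kappa h$ and the profile $b=a$. For $h_0$ small we have $h\le\delta\log(1/\delta)/8$, so the Probe Lemma applies. Moreover $|y|\le\delta$ on $M'\cap\operatorname{supp}\chi$. Since $|z|\ge h$ on $M'$, this forces $|x|\ge\delta/2\kappa$ there. By (4) with $j=d+2$,
$$\Big|\int\chi\Phi_0\,dP'\Big|\le C\kappa\delta^d .$$
On the other hand, (5), (6) and Proposition 1(4) give $\int\chi\Phi_0\,dP\ge c\delta^d$. The constants in these two bounds do not depend on $\kappa$, so for small $\kappa$ they contradict the Probe Lemma.

Thus $h\le L/m$. Apply Lemma 4 with $\delta=KL/m$, and again with the two models exchanged. $\square$

## 5 Probabilistic bounds

Let $\phi_N(\omega)=N^{-1}\sum_j e^{i\omega\cdot y_j}$. Let $w(\omega)$ be the probability density on $\mathbb R^n$ proportional to $(1+|\omega|)^{-n-1}$, and let $dQ$ be Haar probability measure. For a candidate model $P'$ define
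$$T_N(P')^2=\iint\big|\phi_N(\omega)\hat P'(Q\omega)-\phi_N(Q\omega)\hat P'(\omega)\big|^2\,w(\omega)\,d\omega\,dQ .$$
This is continuous under weak convergence of $P'$.

**Definition.** The *exchange estimator* $P_N$ is the first member of a fixed weakly dense sequence in $\mathcal C$ which satisfies $T_N(P_N)\le\inf_{\mathcal C}T_N+N^{-1/2}$. We write $M_N$ for its manifold.

The definition involves neither a bandwidth nor a model for the noise.

**Lemma 5.** *Let $D$ be the exchange defect of $P$ and $P_N$. For every isotropic $\nu$, with probability at least $1-N^{-1/2}$,*
$$\Big(\iint|\hat\nu(\omega)D(\omega,Q)|^2\,w(\omega)\,d\omega\,dQ\Big)^{1/2}\le5N^{-1/4}.\tag{8}$$

**Proof.** Define $T$ like $T_N$, with $\hat P\hat\nu$ in place of $\phi_N$. Then $T(P)=0$, and $T(P_N)$ is the left side of (8). Since $w$ is radial, $|T_N-T|\le2Z$ on $\mathcal C$, where $Z=\|\phi_N-\hat P\hat\nu\|_{L^2(w)}$. Hence $T(P_N)\le4Z+N^{-1/2}$. Finally $\mathbb EZ^2\le1/N$, and Markov's inequality applies. $\square$

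Put $\delta_N=\log\log N/\log N$.

**Main Theorem B.** *Let $\nu$ be any isotropic law, and choose $\sigma$ with $\nu(B(0,\sigma))\ge7/8$. There is $N_0$, depending only on $\mathcal C$ and $\sigma$, such that the following holds for all $N\ge N_0$ and all $P\in\mathcal C$. With probability at least $1-N^{-1/2}$,*
$$\sup_{x,y\in M}\big|d_{P_N}(x,y)-d_M(x,y)\big|\le C\delta_N^2 .$$
*On the same event, $d_H(M_N,M)\le C\delta_N^2$ in the closed case. In the flat case there is a rigid motion $G$ of $\mathbb R^d$ with*
$$\sup_{v\in V}\big|G\,\Psi_{P_N}(\varphi(v))-v\big|\le C\delta_N^2 .$$
*Neither the estimator nor the constant $C$ depends on $\nu$.*

**Proof.** Let $r=\min(1,1/2\sigma)$. For $|\omega|\le r$ we have $\hat\nu(\omega)\ge\frac78\cos\frac12-\frac18>\frac12$. So (8) bounds the $L^2$ norm of $D$ on $B(0,r)\times O(n)$ by $CN^{-1/4}$. On this set $D$ is $C$-Lipschitz, so its supremum there is at most $C_rN^{-2\gamma}$, where $\gamma>0$ depends only on $n$.

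Let $m=\lfloor\gamma/(2\delta_N)\rfloor$. For large $N$ we have $C_rN^{-2\gamma}\le N^{-\gamma}\le m^{-2m}$. Corollary 3 gives $d_H(M_N,M)\le h_0$, and the Moment Lemma gives (3). By the Stability Theorem, $M_N$ and $M$ are $C\delta_N$-tangent. The Comparison Lemma finishes the proof. $\square$

## 6 Polynomial rates for rough noise

So far we have used the data only at low frequencies. Call $\nu$ *rough* if there are constants $a_1,a_2,a_3>0$ such that
$$\operatorname{vol}\{|\omega|\le\Lambda:|\hat\nu(\omega)|\le t\}\le a_1\Lambda^{a_2}t^{a_3}\qquad(\Lambda\ge1,\ t>0).$$
Examples are the laws with $\hat\nu=(1+|\omega|^2)^{-\beta}$, and the uniform laws on a ball or a sphere. The latter have Bessel transforms, with simple zeros and polynomially decaying amplitude.

**Theorem 6.** *Suppose $n\ge2d+2$ and $\nu$ is isotropic and rough. Then the same estimator satisfies the bounds of Main Theorem B with $C\delta_N^2$ replaced by $N^{-\gamma}$. Here $\gamma>0$ and $N_0$ depend on $\mathcal C$ and $\nu$.*

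**Proof.** In this proof constants may depend on $\nu$. Write $P'=P_N$ and assume (8). Split the ball $|\omega|\le\Lambda$ according to whether $|\hat\nu|\le N^{-1/8}$. Roughness on one part and Cauchy–Schwarz on the other give
$$\int\!\!\int_{|\omega|\le\Lambda}|D|\,d\omega\,dQ\le C\Lambda^CN^{-c}.\tag{9}$$

Suppose $h=d_H(M,M')>0$. By symmetry we may assume that $p\in M$ is at distance $h$ from $M'$. Fix $p'\in M'$, let $\eta\le h/10$, and take $\eta$-nets of $M$ and $M'$ with at most $C\eta^{-d}$ points each. If $QM+M'$ meets $B(p+Qp',3\eta)$, then some net points $q\in M$, $q'\in M'$ satisfy
$$|Q(q-p')-(p-q')|\le5\eta .$$
Since $|p-q'|\ge h$, this has Haar probability at most $C(\eta/h)^{n-1}$ for each pair. The total probability is at most $C\eta^{n-1-2d}h^{1-n}\le C\eta h^{1-n}$. Take $\eta=ch^{n-1}$, so that this is at most $1/2$.

Let $\psi_Q$ be a standard smooth bump which equals 1 on $B(p+Qp',2\eta)$ and is supported in $B(p+Qp',3\eta)$. For at least half of all $Q$,
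$$\mathbb E\,\psi_Q(X+QX')-\mathbb E\,\psi_Q(QX+X')\ge c\eta^{2d}.$$
We have $|\hat\psi_Q|\le C$ and $\int_{|\omega|>\Lambda}|\hat\psi_Q|\le C/(\Lambda\eta)$. Fourier inversion and (9) now give
$$c\eta^{2d}\le C\Lambda^CN^{-c}+C/(\Lambda\eta).$$
Taking $\Lambda$ to be a large multiple of $\eta^{-2d-1}$ yields $h\le CN^{-c}$. The two manifolds are automatically $\sqrt h$-tangent, so the Comparison Lemma applies. $\square$

## 7 The lower bound

**Main Theorem C.** *Let $d\ge2$, and let $\mathcal C$ be of either type, with $\tau$ sufficiently small and $A$ sufficiently large in terms of $d$. Let $\nu$ be the Gaussian law $\mathcal N(0,\sigma^2I)$, with $\sigma>0$ known. For $N\ge N_0(\mathcal C,\sigma)$ and any estimator $\tilde d$, there are $P\in\mathcal C$ and $x,y\in M$ such that*
$$\Pr\big(|\tilde d(x,y)-d_M(x,y)|\ge c\,\delta_N^2\big)\ge1/3 .$$

**Proof.** Let $m=\lceil3/\delta_N\rceil$ and $J=6m$. We construct models $P_1,P_2$ whose moments agree up to degree $m$. Their manifolds will share two points, at geodesic distances which differ by at least $c/J^2$. A final rescaling, depending only on $d$, puts them in the unit ball.

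*Flat case.* For $k=1,2$ define a polynomial on $[-1,1]$ by
$$f_k(\cos\theta)=J^{-2}\sin^4\theta\,\cos(kJ\theta).$$
Then $f_k'(\cos\theta)=kJ^{-1}\sin^3\theta\sin(kJ\theta)+O(J^{-2})$ and $f_k''=O(1)$. Let $(x_1,\dots,x_d)$ be uniform on the product of the unit disc with $[0,1]^{d-2}$, and let $P_k$ be the law of $(x_1,\dots,x_d,f_k(x_1))$. Its support is a graph with bounded second derivatives over a convex set, so its reach is bounded below [15, Theorem 4.18]. Its density is bounded above and below.

The graph is unrolled by replacing $x_1$ with the arc length $s(x_1)$. The resulting domain is convex if $g=\sqrt{1-x_1^2}$ is concave as a function of $s$, that is, if $g''\le g's''/s'$. This holds because $|g'|\le-g''$ and $s''/s'=O(1/J)$.

The moment of $x_1^ix_2^lf_k^j$ vanishes for odd $l$. For even $l$ it is a multiple, independent of $k$, of
$$\int_0^{2\pi}\cos^i\theta\,\sin^{l+2+4j}\theta\;\cos^j(kJ\theta)\,d\theta .$$
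If $i+l+j\le m$, the first two factors form a trigonometric polynomial of degree at most $4m+2<J$. So only the mean of $\cos^j(kJ\theta)$ contributes, and this does not depend on $k$.

The points above $(\pm\frac12,0,\dots,0)$ belong to both graphs. Their geodesic distance is
$$1+\frac{k^2}{4J^2}\int_{-1/2}^{1/2}(1-x^2)^3\,dx+O(J^{-3}).$$

*Closed case.* Take the plane curve $(1+J^{-2}\cos kJ\theta)e^{i\theta}$ with $\theta$ uniform, and form its product with the uniform law on $S^{d-1}\subset\mathbb R^d$. The reach and density are again controlled. Moments of degree less than $J$ do not depend on $k$, by the same frequency argument. Over a fixed point of the sphere, the points $\theta=0$ and $\theta=\pi$ lie on both manifolds, at distance $\pi(1+k^2/4J^2)+O(J^{-4})$.

In either case put $S=P_1-P_2$. Let $p_k$ be the density of $P_k*\nu$ and $p_0$ that of $\nu$. By Cauchy–Schwarz,
$$\|p_1-p_2\|_1^2\le\int\frac{(p_1-p_2)^2}{p_0}=\iint e^{x\cdot x'/\sigma^2}dS(x)\,dS(x')\le4\sum_{j>m}\frac{\sigma^{-2j}}{j!}=N^{-3+o(1)} .$$
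So the total variation distance between the two laws of $(y_1,\dots,y_N)$ tends to zero. Any estimator therefore errs by at least half the gap between the two distances, with probability at least $1/2-o(1)$, under one of the two models. $\square$

## 8 Concluding Remarks

For $d\ge2$, Main Theorems B and C together determine the minimax rate for geodesic distances at a fixed noise level. It is $(\log\log N/\log N)^2$, whether the noise is a known Gaussian or an unknown isotropic law of bounded scale. The noise law affects only the sample size at which the upper bound takes effect. Our proof gives no explicit value for that sample size, because Corollary 3 uses compactness.

These theorems concern the clean manifold. An individual observation keeps its own noise, and (1) says how. In the flat case, consider a data point $y_i=\varphi(v_i)+\xi_i$ with $|\xi_i|\le\tau/2$. Up to a common rigid motion, it receives the coordinates
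$$v_i+d\varphi(v_i)^{\mathsf T}\xi_i+O(|\xi_i|^2+\delta_N^2).$$
To first order, this is the original configuration with each point displaced by the tangential part of its noise. It is a precise form of the blurred recovery anticipated in [1], obtained from the exchange estimator in place of graph distances.

Three questions remain. We do not know whether round spheres are the only closed hypersurfaces which unknown isotropic noise can conceal. We do not know whether Theorem 6 holds for $n\le 2d+1$, or what its best exponent is. Finally, the exchange estimator minimises over all models, and it would be valuable to have an efficient algorithm with the same guarantees.

## Appendix: Proof of the Comparison Lemma

If $x\in M$ and $\pi'x$ is an interior point of $M'$, then $x-\pi'x$ is normal to $M'$. By $\delta$-tangency,
$$|x-\pi'x|\le\delta^2.\tag{10}$$
The same holds with the manifolds exchanged.

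*Closed case.* Here (10) always applies, so $d_H(M,M')\le\delta^2$. As in [2], we project a shortest path from $x$ to $y$ onto $M'$. By Proposition 1(2),
$$d_{M'}(\pi'x,\pi'y)\le(1+C\delta^2)\,d_M(x,y).$$
Now project a shortest path from $\pi'x$ to $\pi'y$ back onto $M$. Its endpoints land within $2\delta^2$ of $x$ and $y$, so Proposition 1(3) gives
$$d_M(x,y)\le(1+C\delta^2)\,d_{M'}(\pi'x,\pi'y)+C\delta^2 .$$
Both intrinsic diameters are at most $C$, which finishes this case.

*Flat case.* Define the *depth* of $\varphi(v)$ to be $\operatorname{dist}(v,\partial V)$. We first show that projection keeps deep points away from the boundary.

Fix $L\in\{8,22\}$ and let $x\in M$ have depth at least $L\delta$. Let $p'=\pi'x$ have depth $s$. A supporting hyperplane of $V'$ at the nearest boundary point gives a unit vector $e\in T_{p'}M'$ such that
$$e\cdot(q-p')\le s+C|q-p'|^2\qquad\text{for all }q\in M'.$$
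By Lemma 2(b), some unit vector of $T_xM$ has inner product at least $1/2$ with $e$. Follow the geodesic from $x$ in this direction for a distance $L\delta$, and take $q\in M'$ within $\delta$ of its endpoint. Then $e\cdot(q-p')\ge L\delta/2-2\delta-C\delta^2$. For small $\delta$ it follows that
$$s\ge(L/2-3)\delta .$$

Thus (10) holds at points of depth at least $8\delta$, on either manifold. Moreover, points of depth at least $22\delta$ project to points of depth at least $8\delta$. Depth is concave along geodesics. So the argument of the closed case applies to any two points of $\varphi(V_0)$, where $V_0=\{v\in V:\operatorname{dist}(v,\partial V)\ge22\delta\}$. In other words, the map $F=\varphi'^{-1}\circ\pi'\circ\varphi$ preserves distances on $V_0$ up to an error $C\delta^2$.

The set $V_0$ contains a ball $B(v_*,\tau/2)$, where $v_*$ has depth at least $\tau$. By polarisation, $F$ preserves inner products based at $v_*$ up to $C\delta^2$. In particular, for the standard basis $e_i$, the vectors $F(v_*+\tau e_i/2)-F(v_*)$ have Gram matrix $\tau^2I/4+O(\delta^2)$. After a rigid motion of $V'$ they equal $\tau e_i/2+O(\delta^2)$, and $F(v_*)=v_*$. Taking inner products with them gives $F(v)=v+O(\delta^2)$ on $V_0$. Since $F(v)$ has depth at least $8\delta$, we conclude that
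$$V_0\subset V'\qquad\text{and}\qquad|\varphi-\varphi'|\le C\delta^2\ \text{ on }V_0 .$$

It remains to reach the boundary. Given $v\in V$, put $v_0=v+(23\delta/\tau)(v_*-v)$. Then $B(v_0,\delta)\subset V_0$ and $|v-v_0|\le C\delta$. Both embeddings have second derivatives bounded by $C$, so the last display implies $|d\varphi(v_0)-d\varphi'(v_0)|\le C\delta$.

Let $z=\varphi(v)+\xi$, $\eta=\delta+|\xi|$ and $v'=\varphi'^{-1}(\pi'z)$. By Proposition 1(3), $|v'-v_0|\le C\eta$. Taylor expansion at $v_0$ gives
$$z-\varphi'(v')=\xi+d\varphi(v)(v-v')+O(\eta^2),\qquad d\varphi'(v')=d\varphi(v)+O(\eta).$$
Since $d\varphi(v)^{\mathsf T}d\varphi(v)=I$, substituting into the definition of $\Psi_{P'}$ gives (1). Taking $\xi=0$ gives the bound on distances. $\square$
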